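# Short Features Suffice for Forecasting from Correlated Sources at All Ages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver forecasts a target from the freshest features of several correlated sources, each with its own age. Its loss need not be monotonic in the ages. Moreover, features of bounded length cannot in general match a receiver that holds the complete measurement histories. We prove that, for stable linear Gaussian systems, both obstacles disappear at any fixed tolerance $\epsilon$. Let $n$ be the state dimension and let $\gamma-1$ bound the peak signal-to-noise ratio. Every transmitter sends the current output of the same fixed filter bank, of length $O(n^5\epsilon^{-4}\log^5(2n\gamma/\epsilon))$. For any number of sources and every age vector, the normalized loss is then within $\epsilon$ of the full-history optimum, and hence within $\epsilon$ of a non-decreasing age function. The scheme uses no feedback, no receiver memory, and no bound on the ages. Conversely, at high signal-to-noise ratio, linear features need length $\Omega(n\epsilon^{-1}\log\gamma)$ in the worst case, and windows of raw samples need length $\Omega(\gamma)$.

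## I. Introduction

Forecasts of solar power, traffic, or the motion of a vehicle combine measurements taken at different places. Each sensor condenses its measurements into a feature and sends it to a predictor. Since the channels are shared and unreliable, the available features were generated at different times. Their freshness is measured by the *age of information* (AoI) [2].

Shisher, Qin, Yang, Yan, and Sun [1] showed that the minimum loss of such a predictor is a function of the age vector, and that a fresher feature can make it worse. They proved approximate monotonicity under an approximate Markov hypothesis, and observed experimentally that longer features help. This raises a design question. *How long must the features be, and what should they contain, so that the forecast is nearly the best possible at every age vector?*

Feature length has since been optimized jointly with scheduling for separate sensor–predictor pairs [3]. For one autoregressive source, a window as long as the model order restores monotonicity [4]. For correlated sources, recent work studies scheduling and receiver memory when the packets carry raw samples [5], [6].

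The design question also arises in sensor fusion. When all ages are equal, each transmitter can send its share of the centralized Kalman estimate [7]. Two sensors with acknowledgments were treated in [8]. Without feedback, the statistic that the receiver needs from one transmitter depends on the ages of the others, which that transmitter does not know. Chiuso and Schenato [9] proved that packets of bounded size cannot attain the error of the *infinite bandwidth filter*, in which each packet carries its sensor's entire history. They also compared particular schemes in special noise regimes. To our knowledge, it was not known whether short features can approach this benchmark uniformly over systems and ages. Our contributions are the following:

- We show that one time-invariant filter bank comes within $\epsilon$ of the infinite bandwidth filter, for all age vectors and all linear targets at once. Its length is polynomial in $n$, $1/\epsilon$, and $\log\gamma$. Its poles need only be roughly matched to the eigenvalues of the dynamics.
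- These features satisfy the approximate Markov condition assumed in [1]. Under signal-independent timing, smaller ages are approximately better, and larger packets, acknowledgments, and receiver memory together improve the quadratic loss by at most $\epsilon$.
- We prove a lower bound $\Omega(n\epsilon^{-1}\log\gamma)$ for arbitrary linear features at high signal-to-noise ratio. In that regime, the optimal length is therefore determined up to a fixed power. Raw windows need a length linear in $\gamma$.

## II. System Model

There are $m$ transmitters and one receiver, and time is slotted. A hidden state $Z_t\in\mathbb R^n$ and the measurement $s_{l,t}$ of transmitter $l$ satisfy
$$Z_t=AZ_{t-1}+W_t,\qquad s_{l,t}=c_l^\top Z_t+V_{l,t},\qquad t\in\mathbb Z. \tag{1}$$
The noises $W_t\sim\mathcal N(0,Q)$ and $V_{l,t}\sim\mathcal N(0,1)$ are mutually independent. The eigenvalues of $A$ lie in the open unit disc, and $Z_t$ is stationary with covariance $\Sigma\succ0$. We write $s_t=CZ_t+V_t$ for the measurement vector. Noise shared by several sensors can be included in the state. After whitening, a vector sensor is a group of scalar sensors with a common age.

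Let $\gamma\ge2$ be such that the spectral density matrix of $s_t$ is at most $\gamma I$ at every frequency. The number of sensors and the time constants of the system will enter our main bound only through $\log\gamma$. Logarithms are natural.

The target is $Y_t=h^\top Z_t+\nu_t$, where $\nu_t\sim\mathcal N(0,\sigma^2)$ is independent of all other variables and $\sigma\ge0$. We normalize $h^\top\Sigma h=1$.

A feature $X_{l,t}\in\mathbb R^b$ of *length* $b$ is a function of $(s_{l,j})_{j\le t}$. If the freshest delivered feature of transmitter $l$ was generated at time $U_l(t)$, its age is $\Delta_l(t)=t-U_l(t)$. When the age vector is $\delta\in\{0,1,\dots\}^m$, the receiver predicts $Y_t$ from $\delta$ and
$$X^m_{t-\delta}=(X_{1,t-\delta_1},\dots,X_{m,t-\delta_m}).$$
Inequalities and floors of age vectors are taken entrywise.

## III. Forecasting Loss and Features from a Filtering Perspective

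### A. Minimum Loss

For a loss function $L$, the minimum expected loss of predicting $Y$ from $X$ is the generalized conditional entropy
$$H_L(Y|X)=\inf_\psi\mathbb E[L(Y,\psi(X))].$$
We write $H_2$ for the quadratic loss. Let $S_{t-\delta}=(s_{l,j}:1\le l\le m,\ j\le t-\delta_l)$ collect the complete histories, and define
$$H_L^*(\delta)=H_L(Y_t|S_{t-\delta}),\qquad P(\delta)=\operatorname{Cov}(Z_t|S_{t-\delta}).$$
Both are non-decreasing in $\delta$, and $H_2^*(\delta)=h^\top P(\delta)h+\sigma^2$. No choice of features has a loss below $H_L^*(\delta)$.

By stationarity, take $t=0$. A *filter* is a square-summable sequence $u=(u_j)_{j\ge0}$ with $u_j=(u_{l,j})_l\in\mathbb R^m$. Its output and error are
$$\langle u,s\rangle=\sum_{j\ge0}u_j^\top s_{-j},\qquad \mathcal E(u)=\mathbb E\big(h^\top Z_0-\langle u,s\rangle\big)^2 .$$
The model gives $\|u\|^2\le\mathbb E\langle u,s\rangle^2\le\gamma\|u\|^2$, and the measurement noise contributes $\|u\|^2$ to the error. Hence
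$$\|u\|^2\le\mathcal E(u),\qquad \Big|\sqrt{\mathcal E(u)}-\sqrt{\mathcal E(v)}\Big|\le\sqrt\gamma\,\|u-v\|. \tag{2}$$
Since all variables are jointly Gaussian,
$$h^\top P(\delta)h=\min\{\mathcal E(u):u_{l,j}=0\text{ whenever }j<\delta_l\}\le1. \tag{3}$$

### B. Filter-Bank Features

Identify a sequence $f\in\ell^2$ with $f(z)=\sum_{j\ge0}f_jz^j$. Let the *poles* $p_1,\dots,p_d$ be a list of points in the open unit disc that is closed under conjugation. Put
$$q(z)=\prod_{i=1}^d(1-p_iz),\qquad B(z)=\frac{\prod_{i=1}^d(z-p_i)}{q(z)}=\sum_{j\ge0}\beta_jz^j .$$
Then $B$ is a real all-pass filter: $|B|=1$ on the unit circle.

**Definition 1. Filter bank:** The bank of depth $N$ consists of the $dN$ filters
$$z^iB(z)^k/q(z),\qquad 0\le i<d,\quad 0\le k<N .$$
Its feature $X_{l,t}$ lists the outputs $\sum_jf_js_{l,t-j}$ of these filters. The bank is *matched* if its poles are the $n$ eigenvalues of $A$, with multiplicity.

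These filters span the generalized orthonormal basis functions of system identification [10]. Similar banks serve as memories in recurrent networks [11]. The choice $B(z)=z$ gives the raw windows used in the experiments of [1].

We use the standard fact that the span of the bank is
$$\mathcal F_N=(B^N\ell^2)^\perp . \tag{4}$$
Indeed, on the unit circle $B\,\overline{z^i/q}=z^{d-i}/q$, so $z^i/q\perp B\ell^2$ for $i<d$. The space $B\ell^2$ has codimension $d$, and multiplication by $B$ is an isometry. Together these facts give (4).

## IV. Impact of Feature Length on Forecasting with Heterogeneous Ages

### A. Loss under Constant AoI

We begin with a property of the benchmark: stretching all ages by a small factor changes it little, however large and unequal the ages are.

**Lemma 1 (Age stretching).** *For every $\delta$ and every integer $K\ge1$,*
$$P(\delta+\lfloor\delta/K\rfloor)\preceq\gamma^{n/K}P(\delta).$$

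*Proof.* See Appendix D.

Our main result is the following.

**Theorem 1.** *Let $0<\epsilon\le1$ and $\Lambda=\log(2n\gamma/\epsilon)$. The depths below depend only on $(n,\gamma,\epsilon)$, and the implied constants are absolute.*

*(a) The matched bank of depth $N=O(n^4\Lambda^5/\epsilon^4)$, whose features have length $O(n^5\Lambda^5/\epsilon^4)$, satisfies*
$$H_2^*(\delta)\le H_2(Y_t|X^m_{t-\delta})\le H_2^*(\delta)+\epsilon \tag{5}$$
*for every age vector $\delta$ and every normalized $h$.*

*(b) Inequality (5) also holds, at depth $O(n^5\Lambda^5/\epsilon^4)$, for any bank with $|B(\lambda)|\le1/2$ at all eigenvalues $\lambda$ of $A$.*

*Proof.* See Appendix A.

Thus one feature per transmitter serves infinitely many age vectors. Beyond the bound $\gamma$, the transmitters need no knowledge of $Q$, $C$, $h$, or one another. For each $\delta$, the optimal predictor is a linear regression on the features. The proof uses only second moments, so for non-Gaussian noises the theorem holds for the best linear predictors.

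The result does not depend on infinite precision. In an orthonormal basis of $\mathcal F_N$, each output has variance at most $\gamma$, and by (2) the regression weights have norm at most one. Adding independent noise of variance $\epsilon$ to every output therefore costs at most a further $\epsilon$.

The proof starts from the optimal filter for a given $\delta$, which switches sensors on at sharp lags that may be arbitrarily large. We replace these lags by the hitting times of a small Markov chain. Averaging the optimal filter for this random clock gives a nearly optimal filter whose order is bounded independently of $\delta$. A small combination of its all-pass shifts then cancels nearly all of the part outside $\mathcal F_N$.

Several tools are borrowed. Replacing a deadline by an Erlang clock is Carr's randomization [12], and the resulting problem is a jump linear-quadratic problem [13]. Determinant potentials are standard in online learning [14], and a related averaging argument yields short-memory predictors in [15]. Lemma 1 uses the classical non-expansiveness of Riccati maps; see [16].

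### B. General Losses and Dynamic AoI

In [1], $Y,X,X'$ form an $\epsilon$-Markov chain if
$$I_{\chi^2}(Y;X'|X)=D_{\chi^2}\big(P_{Y,X,X'}\,\|\,P_{Y|X}P_{X'|X}P_X\big)\le\epsilon^2 .$$
For random vectors, $\Delta_c\le_{st}\Delta_d$ means that $\mathbb Ef(\Delta_c)\le\mathbb Ef(\Delta_d)$ for every bounded non-decreasing $f$ [17].

Put $\epsilon_L=\epsilon$ for the quadratic loss. When $\sigma>0$, put $\epsilon_L=\epsilon/(2\sigma^2)$ for the logarithmic loss, and $\epsilon_L=\sqrt\epsilon/(2\sigma)$ for any loss with values in $[0,1]$.

**Theorem 2.** *Use the features of Theorem 1 and any of these losses.*

*(a) For all $\delta$, we have $H_L(Y_t|X^m_{t-\delta})\le H_L^*(\delta)+\epsilon_L$. If $\sigma>0$, then for all $\delta,\mu\ge0$,*
$$I_{\chi^2}(Y_t;X^m_{t-\delta-\mu}|X^m_{t-\delta})\le\epsilon/\sigma^2 .$$

*(b) Suppose that the generation and delivery times are independent of the signals. If two experiments have age vectors $\Delta_c\le_{st}\Delta_d$, then*
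$$H_L(Y_t|X^m_{t-\Delta_c},\Delta_c)\le H_L(Y_t|X^m_{t-\Delta_d},\Delta_d)+\epsilon_L .$$

*(c) Under the same assumption, consider any other scheme with the same generation and delivery times. Its packets may be arbitrary functions of the sender's measurements and the timing record, and its receiver may store every packet. It improves the loss by at most $\epsilon_L$.*

*Proof.* See Appendix B.

By part (a), the hypothesis of [1] can be met by design, with one error bound for all ages.

### C. Necessary Feature Length

Call a feature *linear* if each coordinate is a square-summable linear combination of the sender's past measurements. The coefficients may depend on time, on the target, and on the whole model.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. For all $n\ge4$, $0<\epsilon\le1/64$, and $\gamma\ge\epsilon^{-C_0}$, there are a system (1) with these parameters and a target such that linear features satisfying (5) for all $t$ and $\delta$ must have length*
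$$b\ge c_0\,n\,\epsilon^{-1}\log\gamma .$$
*The bound applies to one transmitter even if all others send their complete histories.*

*Proof.* See Appendix C.

In this regime, with $\chi=n\epsilon^{-1}\log\gamma$, the optimal worst-case length of linear features lies between $\Omega(\chi)$ and $O(\chi^5\log^5 n)$.

The additive form of (5) is also needed. The construction has $H_2^*(\delta)\le\epsilon$ at every age vector that it uses, so a guarantee of $2H_2^*(\delta)$ requires the same length. Taking $\epsilon=\gamma^{-1/C_0}$ for large $\gamma$ shows that such a relative guarantee costs a power of $\gamma$.

## V. Case Studies

Both cases are worked out analytically.

### A. Raw Windows

Fix $b\ge1$. Let $Y_t$ be a unit-variance AR(1) process with coefficient $a=1-1/(20b)$, and let $w_t$ be independent standard white noise. Take
$$s_{1,t}=\sqrt{1000b}\,w_t+V_{1,t},\qquad s_{2,t}=\sqrt{1000b}\,w_t+10Y_t+V_{2,t}.$$
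Here $n=m=2$. We may take $\gamma=6001b$, since $1+2000b+100\frac{1+a}{1-a}\le6001b$. Suppose the features are windows of the most recent samples, of length between $1$ and $b$.

At ages $(b,b)$, the receiver can form $s_{2,t-b}-s_{1,t-b}$. Since $a^{2b}\ge0.9$, its loss is at most $1-100a^{2b}/102<0.12$.

At ages $(0,b)$, the first window is independent of the target and the second window jointly. The second window has covariance at least $1000b\,I$, and its covariance vector with $Y_t$ has squared norm at most $100b$. The loss is therefore at least $0.9$.

Refreshing one feature thus raises the loss from below $0.12$ to at least $0.9$. Raw windows need length $\Omega(\gamma)$ to prevent this. At fixed $\epsilon$, the matched bank needs only $O(\log^5\gamma)$.

### B. Unknown Dynamics

Suppose we know only that the eigenvalues of $A$ are real and have modulus at most $1-1/\tau$. Use the poles
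$$0,\qquad \pm(1-2^{-i}),\quad 1\le i\le\lceil\log_2\tau\rceil .$$
If $1-2^{-i}\le|\lambda|<1-2^{-i-1}$, the pole $p$ of modulus $1-2^{-i}$ with the sign of $\lambda$ satisfies
$$\frac{|\lambda-p|}{1-p\lambda}\le\frac{2^{-i-1}}{2^{-i}}=\frac12 .$$
All other factors of $B(\lambda)$ have modulus at most one. By Theorem 1(b), a single bank of length $O(n^5\epsilon^{-4}\Lambda^5\log(2\tau))$ works for every such system. It can be fixed before any training data are collected.

## VI. Conclusion

For stable linear Gaussian sources, a fixed filter bank retains almost all the forecasting value of the measurement histories, whatever the ages. With these features, fresher is better up to a chosen tolerance, and a length polynomial in $n$, $1/\epsilon$, and $\log\gamma$ is sufficient and, for linear features in the worst case, necessary. The exponents in our two bounds do not match, and we have not optimized the constants. The exact exponents, and extensions to unstable or nonlinear dynamics, remain open.

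## References

[1] M. K. C. Shisher, H. Qin, L. Yang, F. Yan, and Y. Sun, "The age of correlated features in supervised learning based forecasting," *IEEE INFOCOM Age of Information Workshop*, 2021, arXiv:2103.00092.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] M. K. C. Shisher, B. Ji, I.-H. Hou, and Y. Sun, "Learning and communications co-design for remote inference systems: Feature length selection and transmission scheduling," *IEEE J. Sel. Areas Inf. Theory*, vol. 4, 2023.

[4] M. K. C. Shisher and Y. Sun, "On the monotonicity of information aging," arXiv:2403.03380, 2024.

[5] M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton, "AoI-based scheduling of correlated sources for timely inference," *IEEE Trans. Netw.*, vol. 34, 2026.

[6] A. Li, E. Uysal, and M. Skoglund, "Remote fusion estimation of correlated Wiener processes: Age versus memory," arXiv:2612.44280.

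[7] J. L. Speyer, "Computation and transmission requirements for a decentralized linear-quadratic-Gaussian control problem," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[8] V. Gupta, N. C. Martins, and J. S. Baras, "Optimal output feedback control using two remote sensors over erasure channels," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[9] A. Chiuso and L. Schenato, "Information fusion strategies and performance bounds in packet-drop networks," *Automatica*, vol. 47, 2011.

[10] P. S. C. Heuberger, P. M. J. Van den Hof, and O. H. Bosgra, "A generalized orthonormal basis for linear dynamical systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[11] A. Voelker, I. Kajić, and C. Eliasmith, "Legendre memory units: Continuous-time representation in recurrent neural networks," *NeurIPS*, 2019.

[12] P. Carr, "Randomization and the American put," *Rev. Financial Studies*, vol. 11, 1998.

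[13] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[14] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[15] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," *ACM STOC*, 2018.

[16] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.

[17] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

## Appendix A: Proof of Theorem 1

We need a lemma that limits the number of distinct ages.

**Lemma 2.** *For every $\delta$ and $0<\alpha\le1$, there is $\delta'\ge\delta$ with $P(\delta')\preceq(1+\alpha)^2P(\delta)$ whose entries take at most*
$$k=1+\Big\lfloor \frac{n\log(1+\gamma/\alpha)}{\log(1+\alpha)}\Big\rfloor$$
*distinct values.*

*Proof.* See Appendix E.

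**Part (a).** Put $\alpha=\epsilon/20$, take $k$ from Lemma 2, and define
$$K=\lceil n\alpha^{-1}\log\gamma\rceil,\qquad M=\lceil96K^2\log(2k\gamma/\alpha^2)\rceil,\qquad r=n(kM+1).$$
Let $R$ be the least positive integer with $\log(1+R\gamma/\alpha)\le R\alpha/2$, and set $N=rR$. Then $k,K=O(n\Lambda/\epsilon)$, $M=O(n^2\Lambda^3/\epsilon^2)$, and $R=O(\Lambda/\epsilon)$. Hence $N=O(n^4\Lambda^5/\epsilon^4)$.

Fix $\delta$ and $h$. The receiver can compute $\langle w,s\rangle$ whenever $w_l\in z^{\delta_l}\mathcal F_N$ for every $l$. It suffices to find such a filter with $\mathcal E(w)\le h^\top P(\delta)h+\epsilon$.

Take $\delta'$ from Lemma 2 and put $\delta''=\delta'+\lfloor\delta'/K\rfloor$. Lemmas 1 and 2 give
$$h^\top P(\delta'')h\le e^{3\alpha}h^\top P(\delta)h\le h^\top P(\delta)h+4\alpha . \tag{6}$$

*Step 1: A random clock.* Let $d_1<d_2<\cdots$ be the distinct entries of $\delta'$. Put $d_0=0$, $g_i=d_i-d_{i-1}$, and $\eta=1/(4K)$.

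We construct a Markov chain $(\xi_j)_{j\ge0}$, independent of the signals, on a row of stages. It starts at the first stage, and at each step either stays or advances by one. The row has one group of stages for each $i$, followed by an absorbing stage.

- If $g_i\le M$, group $i$ has $g_i$ stages, each with advance probability $1$.
- If $g_i>M$, it has $M$ stages, each with advance probability $M/((1+\eta)g_i)$.

There are at most $kM+1$ stages. Let $G_i$ be the time taken to cross group $i$. In the first case, $G_i=g_i$.

In the second case, $G_i\le g$ exactly when $g$ Bernoulli trials with the stated probability contain at least $M$ successes. For $g=g_i$, the mean number of successes is $M/(1+\eta)$. The Chernoff bound gives
$$\Pr(G_i\le g_i)\le e^{-\eta^2M/6}.$$
For $g=g_i+\lfloor g_i/K\rfloor$, we have $g\ge(1+3\eta)g_i$, because $g_i>4K$. The mean is then at least $M(1+3\eta)/(1+\eta)\ge M/(1-\eta)$. Hence
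$$\Pr(G_i>g_i+\lfloor g_i/K\rfloor)\le e^{-\eta^2M/2}.$$

If $\delta'_l=d_i$, put $\tilde\delta_l=G_1+\dots+G_i$, and call sensor $l$ *open* at the lags $j\ge\tilde\delta_l$. Whether a sensor is open at lag $j$ is determined by $\xi_j$. By a union bound,
$$\Pr\big(\delta'\le\tilde\delta\le\delta''\big)\ge1-2ke^{-M/(96K^2)}\ge1-\alpha^2/\gamma . \tag{7}$$

*Step 2: The optimal filter for the clock.* Let $\mathcal U$ be the Hilbert space of random filters $u$ such that $\mathbb E\|u\|^2<\infty$, $u_j$ is a function of $\xi_0,\dots,\xi_j$, and $u_{l,j}=0$ unless sensor $l$ is open at lag $j$.

The map $u\mapsto\langle u,s\rangle$ from $\mathcal U$ to $L^2$ is bounded above and below. Therefore $\mathbb E\,\mathcal E(u)$ has a unique minimizer $u^\circ\in\mathcal U$, whose output is the orthogonal projection of $h^\top Z_0$ onto the outputs of $\mathcal U$. Comparison with $u=0$ and (2) give
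$$\mathbb E\|u^\circ\|^2\le\mathbb E\,\mathcal E(u^\circ)\le1 .$$

Take the optimal filter in (3) for $\delta''$, and set its entries to zero wherever the sensor is not open. The resulting filter lies in $\mathcal U$, and it is unchanged on the event in (7). Its norm is always at most one, so its error is always at most $(1+\sqrt\gamma)^2\le4\gamma$. Together with (6), this gives
$$\mathbb E\,\mathcal E(u^\circ)\le h^\top P(\delta'')h+4\alpha^2\le h^\top P(\delta)h+5\alpha . \tag{8}$$

*Step 3: The mean filter has order at most $r$.* For a filter $u$, define $x_0=h$ and $x_{j+1}=A^\top(x_j-C^\top u_j)$. Induction using (1) gives
$$h^\top Z_0-\langle u,s\rangle=\sum_{i<j}\Big[(x_i-C^\top u_i)^\top W_{-i}-u_i^\top V_{-i}\Big]+\Big[x_j^\top Z_{-j}-\sum_{i\ge j}u_i^\top s_{-i}\Big].$$
For each clock path, the first sum is independent of the last bracket.

Condition on a history $\xi_0,\dots,\xi_j$ of positive probability. The tail $(u^\circ_j,u^\circ_{j+1},\dots)$ must then solve the problem of Step 2 with target vector $x_j$ and with the clock started at $\xi_j$. Otherwise, replacing the tail on this history would lower the expected error. This solution is unique, and it is linear in $x_j$ because it is given by a projection. Its first entry is nonrandom. Consequently,
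$$u_j^\circ=F_{\xi_j}x_j$$
for matrices $F_a$ that depend only on the stage $a$.

Let $\pi_{aa'}$ be the transition probabilities of the clock. Put $\mu_j(a)=\mathbb E[x_j\mathbf 1\{\xi_j=a\}]$ and $\bar u=\mathbb Eu^\circ$. Then
$$\mu_{j+1}(a')=\sum_a\pi_{aa'}A^\top(I-C^\top F_a)\mu_j(a),\qquad \bar u_j=\sum_aF_a\mu_j(a).$$
This is a time-invariant linear recursion of dimension at most $r$. By the Cayley–Hamilton theorem, $\bar u$ and its left shifts span a space $\mathcal K$ of dimension at most $r$. Also, $\|\bar u\|\le1$.

*Step 4: The all-pass shifts are orthogonal.* Let $T$ multiply every component of a filter by $B$. It is an isometry. Since $B$ is causal and open sensors stay open, $T$ maps $\mathcal U$ into $\mathcal U$.

For deterministic filters $u$ and $v$, stationarity and $|B|=1$ on the unit circle imply
$$\mathbb E[\langle Tu,s\rangle\langle Tv,s\rangle]=\mathbb E[\langle u,s\rangle\langle v,s\rangle]. \tag{9}$$
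The bank is matched, so $B(A)=0$ by the Cayley–Hamilton theorem. Since $\mathbb E[Z_0s_{-j}^\top]=A^j\Sigma C^\top$,
$$\mathbb E[h^\top Z_0\langle Tu,s\rangle]=h^\top B(A)\sum_{j\ge0}A^j\Sigma C^\top u_j=0. \tag{10}$$
Both identities extend to $\mathcal U$ by conditioning on the clock.

Put $\hat Y_i=\langle T^iu^\circ,s\rangle$. The error $h^\top Z_0-\hat Y_0$ is orthogonal to every $\hat Y_i$. By (10), $\hat Y_0$ is therefore orthogonal to $\hat Y_i$ for $i\ge1$. By (9), all the $\hat Y_i$ are mutually orthogonal and have the same second moment, which is at most one.

It follows that for any real $\kappa_1,\dots,\kappa_p$, the filter $v^\circ=u^\circ+\sum_{i=1}^p\kappa_iT^iu^\circ$ lies in $\mathcal U$ and satisfies
$$\mathbb E\,\mathcal E(v^\circ)\le\mathbb E\,\mathcal E(u^\circ)+\sum_{i=1}^p\kappa_i^2 . \tag{11}$$

*Step 5: Cancelling the part outside the bank.* The adjoint $T^*=\sum_j\beta_j(\text{left shift})^j$ is a contraction that preserves $\mathcal K$. Hence the vectors $y_i=(T^*)^i\bar u$ lie in $\mathcal K$ and have norm at most one. In orthonormal coordinates on $\mathcal K$, put
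$$\theta=\alpha/\gamma,\qquad E_p=\theta I+\sum_{i<p}y_iy_i^\top,\qquad e_p=y_p^\top E_p^{-1}y_p .$$
We have $\det E_{p+1}=(1+e_p)\det E_p$. The arithmetic–geometric mean inequality gives
$$\sum_{p<N}\log(1+e_p)=\log\det(E_N/\theta)\le r\log\Big(1+\frac N{r\theta}\Big)\le\frac{N\alpha}2 .$$
Thus some $p<N$ has $e_p\le e^{\alpha/2}-1\le\alpha$.

For this $p$, choose $\kappa_i=-y_{p-i}^\top E_p^{-1}y_p$ for $1\le i\le p$, and let $v=\mathbb Ev^\circ$. Direct calculation gives
$$(T^*)^pv=y_p+\sum_{i=1}^p\kappa_iy_{p-i}=\theta E_p^{-1}y_p,\qquad \sum_{i=1}^p\kappa_i^2+\theta\|E_p^{-1}y_p\|^2=e_p .$$
Therefore
$$\sum_i\kappa_i^2\le\alpha,\qquad \|(T^*)^Nv\|^2\le\|(T^*)^pv\|^2\le\alpha^2/\gamma . \tag{12}$$
By convexity of $\mathcal E$, (8), and (11),
$$\mathcal E(v)\le\mathbb E\,\mathcal E(v^\circ)\le h^\top P(\delta)h+6\alpha\le2 . \tag{13}$$

*Step 6: Realizing the filter with the features.* By (4), for each $l$ there is an orthogonal decomposition
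$$\ell^2=\operatorname{span}\{z^j:j<\delta_l\}\ \oplus\ z^{\delta_l}\mathcal F_N\ \oplus\ z^{\delta_l}B^N\ell^2 .$$
Let $w_l$ be the middle component of $v_l$. We bound the other two components.

On the event in (7), $v^\circ_{l,j}=0$ for $j<\delta_l$. By Cauchy–Schwarz, (2), and (13),
$$\sum_l\sum_{j<\delta_l}v_{l,j}^2\le\frac{\alpha^2}\gamma\,\mathbb E\|v^\circ\|^2\le\frac{2\alpha^2}\gamma .$$
The third space is contained in $B^N\ell^2$, and the orthogonal projection onto $B^N\ell^2$ is $T^N(T^*)^N$. By (12), the third components have total squared norm at most $\alpha^2/\gamma$.

Hence $\|v-w\|^2\le3\alpha^2/\gamma$. Now (2) and (13) give
$$\mathcal E(w)\le\mathcal E(v)+2\sqrt6\,\alpha+3\alpha^2\le h^\top P(\delta)h+12\alpha .$$
This proves the upper bound in (5). The lower bound holds because $X^m_{t-\delta}$ is a function of $S_{t-\delta}$.

**Part (b).** Let $B$, $N$, and $\mathcal F_N$ belong to the matched bank for tolerance $\epsilon/2$. Denote the all-pass filter of the other bank by $B_1$, and its multiplication operator by $T_1$.

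By (4), the $nN$-dimensional space $\mathcal F_N$ is invariant under the left shift. A complex eigenvector of this shift is a multiple of $(\lambda^j)_{j\ge0}$, and orthogonality to $B^N$ forces $B(\lambda)=0$. Thus every eigenvalue of the shift on $\mathcal F_N$ is an eigenvalue of $A$. The restriction of $T_1^*$ to $\mathcal F_N$ is therefore a contraction whose eigenvalues $B_1(\lambda)$ have modulus at most $1/2$.

In Schur form, this restriction is the sum of a diagonal matrix of norm at most $1/2$ and a strictly triangular matrix of norm at most $3/2$. Products containing at least $nN$ strictly triangular factors vanish. Hence
$$\big\|(T_1^*)^{N_1}|_{\mathcal F_N}\big\|\le\sum_{i<nN}\binom{N_1}{i}\Big(\frac32\Big)^i\Big(\frac12\Big)^{N_1-i}\le6^{nN}\Big(\frac34\Big)^{N_1}.$$
For some $N_1=O(nN+\Lambda)$, the right side is at most $\epsilon/(6\sqrt\gamma)$.

Let $w_l=z^{\delta_l}f_l$, with $f_l\in\mathcal F_N$, be the optimal filter for the matched bank. Then $\|w\|^2\le\mathcal E(w)\le1$. Projecting each $f_l$ onto $(B_1^{N_1}\ell^2)^\perp$ moves $w$ by at most $\epsilon/(6\sqrt\gamma)$. By (2), its error increases by at most $\epsilon/3+\epsilon^2/36\le\epsilon/2$. ∎

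## Appendix B: Proof of Theorem 2

**Part (a).** Put $X=X^m_{t-\delta}$, and let $X'$ be either $X^m_{t-\delta-\mu}$ or $S_{t-\delta}$. Put $v=\operatorname{Var}(Y_t|X)$ and $v'=\operatorname{Var}(Y_t|X,X')$. Both $X$ and $X'$ are functions of $S_{t-\delta}$, so Theorem 1 gives
$$\sigma^2\le v'\le v\le v'+\epsilon .$$

Let $\sigma>0$. Given $X$, the law of $Y_t$ depends on $X'$ only through $\mathbb E[Y_t|X,X']$. This variable and $Y_t$ are conditionally bivariate normal, with squared correlation $\varrho^2=1-v'/v$. The $\chi^2$-information of such a pair is $\varrho^2/(1-\varrho^2)$. Thus
$$I_{\chi^2}(Y_t;X'|X)=v/v'-1\le\epsilon/\sigma^2 .$$

Now take $X'=S_{t-\delta}$. The claim for the quadratic loss is (5). The excess logarithmic loss is $\frac12\log(v/v')\le\epsilon/(2\sigma^2)$.

For a loss in $[0,1]$, every predictor based on $X'$ has expected loss at least $H_L(Y_t|X)$ under the law $P_{Y_t|X}P_{X'}$. This law is within total variation distance $\frac12\sqrt{I_{\chi^2}}\le\sqrt\epsilon/(2\sigma)$ of the true one, which proves the claim.

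**Part (b).** Independence of the ages and the signals, together with part (a), gives
$$\mathbb EH_L^*(\Delta)\le H_L(Y_t|X^m_{t-\Delta},\Delta)\le\mathbb EH_L^*(\Delta)+\epsilon_L . \tag{14}$$
The function $H_L^*$ is bounded and non-decreasing, so $\mathbb EH_L^*(\Delta_c)\le\mathbb EH_L^*(\Delta_d)$. Combining this with (14) proves the claim.

**Part (c).** Given the timing record, all delivered packets are functions of $S_{t-\Delta}$. The other scheme therefore has loss at least $\mathbb EH_L^*(\Delta)$, and (14) applies. ∎

## Appendix C: Proof of Theorem 3

*The system.* Put
$$d=\Big\lfloor\frac{n-2}2\Big\rfloor,\quad \rho=(1-32\epsilon)^{-1/2},\quad D=\Big\lfloor\frac{\log\gamma}{1000\epsilon}\Big\rfloor,\quad G^2=\frac{28D\rho^{4D}}\epsilon .$$
Then $d\ge n/5$, $\rho^2\le2$, and $16\epsilon\le\log\rho\le32\epsilon$. In particular, $\rho^{8D}\le\gamma^{0.256}$ and $\rho^{-2D}\le2\gamma^{-0.032}$. Since $1/\epsilon\le\gamma^{1/C_0}$, a sufficiently large absolute constant $C_0$ ensures
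$$D\ge6,\qquad G\ge16,\qquad D\rho^{-2D}\le1/16,\qquad 5DG^4\le\gamma . \tag{15}$$

Let $\Theta$ be the set of multiples of $2\pi/D$ in $[\pi/6,5\pi/6]$, so that $D/6\le|\Theta|\le D$. Let $w_t$ and $w'_t$ be independent standard Gaussian white noises. The state is $(w_t,\dots,w_{t-2d},w'_t)$, with one unobserved white coordinate added if $n$ is odd. The target is $Y_t=w_{t-d+1}$. The sensors are
$$\begin{aligned}
s_{0,t}&=G^2w'_t+V_{0,t},\\
s_{\theta,t}&=G^2w'_t+G(w_t-2\rho\cos\theta\,w_{t-d}+\rho^2w_{t-2d})+V_{\theta,t},\qquad\theta\in\Theta,\\
s_{*,t}&=Gw_t+V_{*,t}.
\end{aligned}$$
Bounding the signal part of the spectral density by its trace shows that the density is at most $5DG^4I\preceq\gamma I$.

For $\theta\in\Theta$ and $0\le a<d$, define *scenario* $(\theta,a)$ as follows. The forecast is made at time $d-1-a$, so the target is $w_{-a}$. The features of sensors $0$ and $\theta$ were generated at time $0$. All others were generated at time $-2Dd$.

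*The benchmark is at most $\epsilon$.* Put $q_\theta(z)=1-2\rho\cos\theta\,z+\rho^2z^2$. The coefficients of $1/q_\theta$ are
$$g_j=2\operatorname{Re}(c\,\phi^j),\qquad \phi=\rho e^{\mathrm i\theta},\qquad c=(1-e^{-2\mathrm i\theta})^{-1}.$$
Here $|c|=1/(2\sin\theta)\le1$. Moreover,
$$q_\theta(z)\sum_{j<2D}g_jz^j=1-g_{2D}z^{2D}+\rho^2g_{2D-1}z^{2D+1}.$$
Thus $G^{-1}\sum_{j<2D}g_j(s_{\theta,-a-jd}-s_{0,-a-jd})$ equals $w_{-a}$, plus measurement noise, plus two terms involving $w$ at times at most $-2Dd$. Cancel these two terms using $s_*/G$. The remaining error has variance
$$G^{-2}\Big(2\sum_{j<2D}g_j^2+g_{2D}^2+\rho^4g_{2D-1}^2\Big)\le\frac{28D\rho^{4D}}{G^2}=\epsilon .$$

*Constraints on sensor $0$.* Suppose that linear features have loss at most $2\epsilon$ in every scenario, as (5) implies. Let $\mathcal V\subset\ell^2$ be the span of the filters used by sensor $0$ at time $0$. Then $\dim\mathcal V\le b$.

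Fix a scenario $(\theta,a)$. The optimal predictor is linear. It applies some filter $u$ to sensor $\theta$ and some filter $-u'$, with $u'\in\mathcal V$, to sensor $0$.

For $0\le j<2Dd$, the variables $w_{-j}$ and $w'_{-j}$ do not enter the other sensors' features. In the prediction error, $w'_{-j}$ has coefficient $G^2(u'_j-u_j)$. The coefficient $f_j$ of $w_{-j}$ is the $j$-th coefficient of $z^a-Gq_\theta(z^d)u(z)$. Hence
$$\sum_{j<2Dd}f_j^2\le2\epsilon,\qquad \sum_{j<2Dd}(Gu_j-Gu'_j)^2\le2\epsilon/G^2 . \tag{16}$$

*A linear test.* Define $\Phi:\ell^2\to\mathbb R^{\Theta\times\{0,\dots,d-1\}}$, independently of the scenario, by
$$\Phi(v)_{\vartheta,a'}=\operatorname{Re}\Big[\frac{1-e^{-2\mathrm i\vartheta}}D\sum_{j=D}^{2D-1}(\rho e^{\mathrm i\vartheta})^{-j}v_{a'+jd}\Big].$$
This map depends only on the first $2Dd$ entries of $v$, and Parseval's identity gives $\|\Phi\|\le2$. We show that $\Phi(Gu')$ is close to the standard basis vector $\mathbf e_{\theta,a}$.

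For each $a'$, put
$$F_{a'}^2=\sum_{k<2D}f_{a'+kd}^2,\qquad \kappa_{a'}=\mathbf 1\{a'=a\}-\sum_{k<2D}f_{a'+kd}\,\phi^{-k}.$$
Dividing by $q_\theta(z^d)$ gives, for $j<2D$,
$$Gu_{a'+jd}=2\operatorname{Re}(c\,\kappa_{a'}\phi^j)+2\operatorname{Re}\Big(c\sum_{j<k<2D}f_{a'+kd}\,\phi^{j-k}\Big). \tag{17}$$

By orthogonality of the $D$-th roots of unity, $\Phi$ maps the first term of (17) to the vector with entries $\mathbf 1\{\vartheta=\theta\}\operatorname{Re}\kappa_{a'}$. Since $\sum_{k\ge0}\rho^{-2k}=1/(32\epsilon)$, Cauchy–Schwarz and (16) give
$$\sum_{a'}\big|\kappa_{a'}-\mathbf 1\{a'=a\}\big|^2\le\frac{2\epsilon}{32\epsilon}=\frac1{16}.$$

The second term of (17) has modulus at most $2F_{a'}/\sqrt{32\epsilon}$. It therefore contributes at most $4\rho^{-D}F_{a'}/\sqrt{32\epsilon}$ to coordinate $(\vartheta,a')$. By (15) and (16), its image under $\Phi$ has squared norm at most $D\rho^{-2D}\le1/16$.

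Using the second bound in (16), we obtain
$$\|\Phi(Gu')-\mathbf e_{\theta,a}\|\le\frac14+\frac14+\frac{2\sqrt{2\epsilon}}G\le\frac58 .$$

Thus each of the $d|\Theta|$ basis vectors has squared distance less than $1/2$ from $\Phi(\mathcal V)$. These squared distances sum to $d|\Theta|-\dim\Phi(\mathcal V)$. Consequently,
$$b\ge\frac{d|\Theta|}2\ge\frac{nD}{60}\ge\frac{n\log\gamma}{120000\,\epsilon}. \qquad ∎$$

## Appendix D: Proof of Lemma 1

We first show that
$$\Sigma/\gamma\preceq P(\delta)\preceq\Sigma . \tag{18}$$
The upper bound is immediate. For normalized $h$ and any filter $u$, the triangle and Cauchy–Schwarz inequalities give
$$1\le\Big\|h^\top Z_0-\sum_ju_j^\top CZ_{-j}\Big\|_{L^2}+\sqrt{\gamma-1}\,\|u\|\le\sqrt{\gamma\,\mathcal E(u)} .$$
By (3), this proves the lower bound.

Let $D=\max_l\delta_l$ and $P_j=P((\delta-j)^+)$. Then $P_0=P(\delta)$, $P_D=P(0)$, and $P_{j+1}\preceq P_j$. Let $C_j$ consist of the rows of $C$ with $\delta_l\le j$. One step of the Kalman filter gives $P_j=\Psi_j(P_{j+1})$, where
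$$\Psi_j(X)=\min_F\big\{(I-FC_j)(AXA^\top+Q)(I-FC_j)^\top+FF^\top\big\}.$$
The minimum is attained in the positive semidefinite order by the Kalman gain. This formula shows that $\Psi_j$ is monotone and that $\Psi_j(cX)\preceq c\Psi_j(X)$ for $c\ge1$.

Put $r_j=\det P_j/\det P_{j+1}$. All eigenvalues of $P_{j+1}^{-1}P_j$ are at least one, so $P_j\preceq r_jP_{j+1}$. By (18), $\prod_{j<D}r_j\le\gamma^n$. Hence some residue class $\mathcal J$ modulo $K$, restricted to $\{0,\dots,D-1\}$, satisfies
$$\prod_{j\in\mathcal J}r_j\le\gamma^{n/K}.$$

In the composition $\Psi_0\circ\dots\circ\Psi_{D-1}$, apply $\Psi_j$ twice for each $j\in\mathcal J$. Started from $P(0)$, the new composition yields $P(\hat\delta)$, where
$$\hat\delta_l=\delta_l+|\mathcal J\cap[0,\delta_l)|\ge\delta_l+\lfloor\delta_l/K\rfloor .$$
If $X\preceq cP_{j+1}$ with $c\ge1$, then
$$\Psi_j(X)\preceq cP_j\preceq cr_jP_{j+1},\qquad \Psi_j(\Psi_j(X))\preceq cr_jP_j .$$
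Backward induction on $j$ gives $P(\hat\delta)\preceq\gamma^{n/K}P(\delta)$. The lemma follows because $P$ is non-decreasing. ∎

## Appendix E: Proof of Lemma 2

For $j\ge-1$, put
$$J_j=\sum_{l:\,\delta_l\le j}c_lc_l^\top,\qquad J=C^\top C,\qquad \tilde J_j=J_j+\frac\alpha\gamma J .$$
Set $a_0=-1$. As long as it exists, let $a_{i+1}$ be the first $j>a_i$ with $\tilde J_j\not\preceq(1+\alpha)\tilde J_{a_i}$.

On the range of $J$, the matrices $\tilde J_j$ are positive definite and non-decreasing. Each selection multiplies their determinant on this range by more than $1+\alpha$. The total growth is at most $(1+\gamma/\alpha)^n$. Hence there are at most $k-1$ selections.

Round each $\delta_l$ up to the nearest element of $\{a_1,a_2,\dots\}\cup\{\max_l\delta_l\}$, and call the result $\delta'$. Define $J'_j$ from $\delta'$ in the same way as $J_j$. If $a_i$ is the last of $a_0,a_1,\dots$ not exceeding $j$, then $J'_j\succeq J_{a_i}$. Therefore
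$$J_j\preceq(1+\alpha)\Big(J'_j+\frac\alpha\gamma J\Big)\qquad\text{for all }j\ge0. \tag{19}$$

Write $Z_{-j}=\Gamma_j\omega$, where $\omega$ is the sequence of independent standard Gaussian variables that generates $W_0,W_{-1},\dots$. The information form of Gaussian conditioning gives
$$P(\delta)=\Gamma_0\Big(I+\sum_{j\ge0}\Gamma_j^\top J_j\Gamma_j\Big)^{-1}\Gamma_0^\top .$$
By the definition of $\gamma$, the operator with block rows $C\Gamma_j$ has squared norm at most $\gamma-1$. Hence $\sum_j\Gamma_j^\top J\Gamma_j\preceq\gamma I$. Combining this with (19), we obtain
$$I+\sum_j\Gamma_j^\top J_j\Gamma_j\preceq(1+\alpha+\alpha^2)I+(1+\alpha)\sum_j\Gamma_j^\top J'_j\Gamma_j\preceq(1+\alpha)^2\Big(I+\sum_j\Gamma_j^\top J'_j\Gamma_j\Big).$$
Taking inverses gives $P(\delta')\preceq(1+\alpha)^2P(\delta)$. ∎
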